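# Simulate, Then Delete: Oracle-Level Data Prefiltering for Arbitrary Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A data provider would like to clean a contaminated dataset once, by deleting records, so that downstream learners perform as they would on clean data. We show that this is possible for arbitrary black-box learners if the provider can simulate the clean distribution. Under Huber or malicious noise of any rate $\epsilon<1$, a one-pass filter matches the oracle that deletes exactly the outliers, up to an additive error $\gamma$, on any bounded objective that it can evaluate. It makes $O(n^3/\gamma^2)$ evaluations on $n$ records. Without a simulator, exponentially many can be necessary. In several parametric models, a robust parameter estimate can supply the simulator.

We then find the price of protecting $k$ learners individually. Suppose each fails with probability at most $\delta$ on $m$ clean records and must fail with probability at most $\delta'>\delta$ after filtering. For large $m$ and $k$, the worst-case data requirement grows by a factor $\ln k/\mathrm{kl}(\delta'\|\delta)$. Our bounds match up to a factor $1-\delta'-o(1)$.

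Under strong contamination, deletion cannot protect arbitrary learners, but replacing some records can. For $d$-bit records and small $\epsilon$, with $\epsilon m$ at least logarithmic, producing $m$ mostly authentic records with polynomially many evaluations takes a pool of size $\tilde\Theta(m+\epsilon md)$.

## 1 Introduction

A public dataset is cleaned once and then used by many people. Its provider can remove records, but cannot change the algorithms that others run. Most of those algorithms have no robustness guarantee.

Minchev, Dimitrov and Konstantinov (2026) formalized the provider's task as *learner-agnostic robust prefiltering* (LARP). They give a filter for Huber estimators of a scalar mean, with a guarantee that depends on the least robust learner. For more general learners, they analyze an oracle that is told which records are corrupted. They also measure a price for serving many learners with one filter. They leave open optimal procedures, guarantees for regression and classification, and procedures that modify records.

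Can an implementable filter do what the oracle does, for learners about which nothing is assumed? There are old reasons to doubt it. Huber (1981, Chapter 1) argued against following outlier rejection with classical methods, in part because cleaned data do not follow the nominal model. There is also a computational obstacle. The clean subset is one of exponentially many, and a learner may fail on every subset that contains an outlier.

We get around this obstacle with a simulator. The provider cannot execute the oracle, but it can compute the oracle's *value*, because that value does not depend on the outliers. For each record, it keeps or deletes according to which choice would be better if the oracle handled all later records. The oracle's own action is always one of the two choices.

**Contributions.**

- **Matching the oracle.** Given a simulator, this rule matches the oracle under Huber or malicious noise, for any bounded objective that can be evaluated (Theorem 4.2). The worst-case risk over any finite learner set is protected, and about $(1-\epsilon)n$ records are retained. No robustness, convexity or stability is required of the learners.
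- **Unknown learners and parameters.** With a simulator, one polynomial-time filter protects against all failure events that are computable within a fixed polynomial time bound (Corollary 4.4). A robust estimate can replace the exact simulator in fixed-dimensional models. At some loss of data, it can also do so in Gaussian mean, linear and logistic models of any dimension (Corollary 4.5).
- **The price of LARP.** Individual guarantees for $k$ learners cost a factor $\ln k/\mathrm{kl}(\delta'\|\delta)$ in data, for large $m$ and $k$ (Theorem 5.1). The leading constant becomes sharp as the failure probabilities tend to zero. The upper bound is efficient. The lower bound holds with unlimited computation.
- **Modification.** Given a simulator that is accurate in total variation, replacing some records handles strong contamination (Theorem 5.3). For an exact simulator, the pool size is optimal up to a logarithmic factor among procedures with polynomially many evaluations, under the conditions of Theorem 5.4.

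## 2 Related work

**Filters for structured learners.** Efficient outlier removal is well developed for means and covariances (Diakonikolas and Kane, 2023). Iterative polynomial filtering uses reference samples to protect low-degree polynomial regression (Klivans et al., 2025, 2026). Xu et al. (2026) select a subset without reference to a task and give Wasserstein guarantees. These methods need no calls to the learner, but they control only specified statistics or metrics.

**Generic reductions.** Clean learnability implies robustness to insertions by running the learner on exponentially many subsets (Hopkins et al., 2022; Ben-David et al., 2024). Sampling correctors repair a source in total variation by using structural assumptions (Canonne et al., 2018). Boosting arguments from complexity theory reweight a source to fool given tests (Maurer and Tessaro, 2010; Vadhan and Zheng, 2013). They learn the reweighting from auxiliary samples of that source. Our filter uses only the contaminated records that it is filtering.

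**Conditional expectations.** Our procedure is an instance of the method of conditional expectations (Erdős and Selfridge, 1973), and of rollout (Bertsekas et al., 1997). The closest use in learning is by Etesami et al. (2020), who tamper with a product sample to steer it into a given set. They obtain poisoning attacks, and our replacement rule resembles theirs. What we add is a defense against an unknown source, obtained by rolling out a policy that cannot be executed.

**Adaptive adversaries.** Blanc et al. (2022) and Blanc and Valiant (2024) show that subsampling reduces adaptive contamination to oblivious contamination. They also show that subsampling needs an overhead that grows with the record length. We borrow the idea that corrupted records can carry information about the clean sample. Our lower bound applies to every procedure with few evaluations.

## 3 Framework

**Learning setup.** A dataset is a finite sequence in a standard Borel space $\mathcal X$, and $\circ$ denotes concatenation. The clean distribution is $\mathcal D$, or $\mathcal D_\theta$ in a parametric model. A prefiltering procedure $F$ returns a subsequence of its input $X=(X_1,\dots,X_n)$. For a finite learner set $\mathcal L$, the learner-agnostic risk is

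$$R_{agn}(S,\theta)=\max_{l\in\mathcal L}R_l(l(S),\theta).$$

**Contamination.** Let $P_t$ be the conditional law of $X_t$ given $X_{<t}$. The input is *online $\epsilon$-contaminated* if $P_t\ge(1-\epsilon)\mathcal D$ for every $t$. This includes Huber's model, where the records are i.i.d. from $(1-\epsilon)\mathcal D+\epsilon Q$. It also includes malicious noise (Valiant, 1985), where outliers may depend on earlier records. In Section 5.2 we consider *strong contamination*, where an adversary sees the whole clean sample and replaces up to $\epsilon n$ records. The procedure's random bits are independent of its input.

**Tests and simulators.** A *test* $T$ is a possibly randomized algorithm from datasets to $[0,1]$. A *call* runs it once. For a binary test, output $1$ means failure. The main example trains every learner on $S$ and reports whether $R_{agn}(S,\theta)>r$. Tests can also involve the size of $S$, fairness criteria or convergence diagnostics.

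A *simulator* returns independent draws from a distribution $\hat{\mathcal D}$. A prefiltering procedure may use these draws in calls, but may not release them. If the test reads only part of each record, only that part needs to be simulated.

**The oracle.** Let $S^*_\alpha$ consist of $\mathrm{Bin}(n,\alpha)$ independent draws from $\hat{\mathcal D}$. When $\hat{\mathcal D}=\mathcal D$ and $\alpha=1-\epsilon$, this is the output of the oracle that deletes exactly the outliers. We measure the mismatch between simulator and source by

$$\operatorname{def}_t=\sup_A\big(\alpha\hat{\mathcal D}(A)-P_t(A)\big)\ge0.$$

Integrating over level sets gives

$$P_tg\ge\alpha\hat{\mathcal D}g-\operatorname{def}_t\qquad\text{for all }g:\mathcal X\to[0,1],\tag{1}$$

where $Pg=\int g\,dP$.

**Notation.** We write $\mathrm{kl}(u\|v)$ for the relative entropy between Bernoulli laws, in nats. We use two standard bounds (Hoeffding, 1963).

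- An average of $N$ independent $[0,1]$ variables, each with mean at most $v<u$, exceeds $u$ with probability at most $e^{-N\mathrm{kl}(u\|v)}$.
- A binomial or hypergeometric variable of mean $\mu$ is below $\mu-\sqrt{2\mu a}$ with probability at most $e^{-a}$.

In particular, for $\gamma\in(0,1)$, we have $|S^*_\alpha|\ge n_\alpha$ with probability at least $1-\gamma$, where

$$n_\alpha=\alpha n-\sqrt{2\alpha n\ln(1/\gamma)}.$$

## 4 Theoretical analysis of learner-agnostic risk

### 4.1 Hardness without a simulator

Being able to evaluate the learners exactly is not enough. This follows from a standard search argument, given in Appendix A.1.

**Proposition 4.1.** *Fix $\epsilon\in(0,1)$ and $m\le n$. There is a family of Huber instances, each with a binary test, with the following properties. Clean samples of any size between $m$ and $n$ pass with probability at least $0.99$. Every procedure that has no simulator and makes $q$ calls passes with probability at most $2(q+1)(1-\epsilon)^m$ on some instance.*

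### 4.2 The rollout prefiltering procedure

For $0\le t\le n$, define

$$V_t(S)=\mathbb E\,T(S\circ Z),$$

where $Z$ consists of $\mathrm{Bin}(n-t,\alpha)$ simulated records. This is the expected final loss if $S$ has been kept so far and the oracle handles the remaining records. One call gives an unbiased estimate of it.

> **Algorithm 1: Rollout prefiltering.**
> Set $S_0=\varnothing$ and $M=\lceil n^2/\gamma^2\rceil$. For $t=1,\dots,n$:
>
> 1. Estimate $V_t(S_{t-1})$ and $V_t(S_{t-1}\circ X_t)$, each from $M$ fresh simulations and calls.
> 2. If the second estimate is no larger than the first, set $S_t=S_{t-1}\circ X_t$. Otherwise set $S_t=S_{t-1}$.
>
> Return $F(X)=S_n$.

**Theorem 4.2.** *For every test $T$, simulator $\hat{\mathcal D}$, parameters $\alpha\in(0,1]$ and $\gamma\in(0,1)$, and law of $X$, Algorithm 1 makes $2n\lceil n^2/\gamma^2\rceil$ calls and satisfies*

$$\mathbb E\,T(F(X))\le\mathbb E\,T(S^*_\alpha)+\sum_{t=1}^n\mathbb E\operatorname{def}_t+\gamma.$$

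*Under online $\epsilon$-contamination, with $\hat{\mathcal D}=\mathcal D$ and $\alpha=1-\epsilon$, the sum is zero.*

*Proof.* Conditioning on the oracle's first remaining step gives

$$V_{t-1}(S)=(1-\alpha)V_t(S)+\alpha\,\mathbb E_{x\sim\hat{\mathcal D}}V_t(S\circ x).\tag{2}$$

Fix $t$. Condition on $X_{<t}$ and on the randomness used before step $t$. Then $S=S_{t-1}$ is fixed and $X_t\sim P_t$. Put

$$v=V_t(S),\qquad g(x)=\big(v-V_t(S\circ x)\big)_+\in[0,1].$$

The better of the two choices has value $v-g(X_t)$. By (1), then $g(x)\ge v-V_t(S\circ x)$, and then (2),

$$
\begin{aligned}
v-P_tg&\le v-\alpha\hat{\mathcal D}g+\operatorname{def}_t\\
&\le(1-\alpha)v+\alpha\,\mathbb E_{x\sim\hat{\mathcal D}}V_t(S\circ x)+\operatorname{def}_t\\
&=V_{t-1}(S)+\operatorname{def}_t.
\end{aligned}
$$

The value of the algorithm's choice exceeds the better value by at most the sum of the two absolute estimation errors. Each estimate has variance at most $1/(4M)$. The expected excess is therefore at most $M^{-1/2}\le\gamma/n$, and

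$$\mathbb EV_t(S_t)\le\mathbb EV_{t-1}(S_{t-1})+\mathbb E\operatorname{def}_t+\gamma/n.$$

Sum over $t$. Since $V_0(\varnothing)=\mathbb E\,T(S^*_\alpha)$ and $\mathbb EV_n(S_n)=\mathbb E\,T(F(X))$, the bound follows. The last assertion follows from the definition of $\operatorname{def}_t$. ∎

The filter does not identify the outliers. It may keep harmless ones, and it may delete clean records. Its output need not be close to a clean sample in total variation. The guarantee concerns the test, which can describe all the learners at once.

In the next two corollaries, the input is online $\epsilon$-contaminated, $\hat{\mathcal D}=\mathcal D$, and $\alpha=1-\epsilon$.

**Corollary 4.3.** *Suppose $R_{agn}(\cdot,\theta)$ can be evaluated and $\mathbb P[R_{agn}(S^*_\alpha,\theta)>r]\le\delta$. Then Algorithm 1 can ensure, with probability at least $1-\delta-2\gamma$, that*

$$R_{agn}(F(X),\theta)\le r\qquad\text{and}\qquad|F(X)|\ge n_\alpha.$$

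*Proof.* Use the test that fails when either inequality is violated. It fails on $S^*_\alpha$ with probability at most $\delta+\gamma$. ∎

There is no penalty for heterogeneous or non-robust learners. The retained size is optimal to first order, since the outliers could all equal one record on which a learner always fails.

The provider can also do without a list of learners, provided that it has more computing time than they do. We combine Theorem 4.2 with Levin's (1973) enumeration of tests.

**Corollary 4.4.** *Let records have $d$ bits, and fix $c$. There is one filter, running in time polynomial in $nd$ given the simulator, with the following property. Let $T$ be any binary test computed by a fixed program in time $(nd)^c$, given $n$ and access to the simulator. Then there is a constant $C_T$, depending only on the program, such that for all $n$,*

$$\mathbb P[T(F(X))=1]\le C_T\big(\mathbb P[T(S^*_\alpha)=1]+1/n\big).$$

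The proof is in Appendix A.2. Every such failure event whose probability vanishes on clean data also has vanishing probability on the filtered data.

### 4.3 Models with an unknown parameter

We now let the provider know only a model $\{\mathcal D_{\theta'}\}$, which it can simulate at any parameter value. We assume the following.

1. The learners are deterministic. The function $R_{agn}(S,\theta')$ can be evaluated and is $1$-Lipschitz in $\theta'$.
2. For every $\theta'$, a sample of any size at least $m$ from $\mathcal D_{\theta'}$ has $R_{agn}(S,\theta')\le r$ with probability at least $1-\delta$.
3. A pilot estimate satisfies $\|\tilde\theta-\theta\|\le\Delta$ with probability at least $1-\delta_0$.

**Corollary 4.5.** *Let the input be online $\epsilon$-contaminated from $\mathcal D_\theta$. In each case below, if $n_\alpha\ge m$, a prefiltering procedure achieves*

$$R_{agn}(F(X),\theta)\le r+3\Delta,\qquad|F(X)|\ge n_\alpha$$

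*with probability at least $1-\delta-\delta_0-3\gamma$.*

*(i) A fixed finite set $\Theta_0$ contains some $\theta_0$ with $\|\theta_0-\theta\|\le\Delta$ and $\mathrm{TV}(\mathcal D_{\theta_0},\mathcal D_\theta)\le\gamma/n$. Here $\alpha=1-\epsilon$, and the procedure runs Algorithm 1 once for each element of $\Theta_0$.*

*(ii) The pilot is computed from earlier records of the stream, and for a known $\sigma\ge0$, every $\theta'$ within $\Delta$ of $\theta$ satisfies*

$$\mathbb P_{x\sim\mathcal D_{\theta'}}\left[\ln\frac{d\mathcal D_{\theta'}}{d\mathcal D_\theta}(x)>\sigma\right]\le\frac\gamma n.$$

*Here $\alpha=(1-\epsilon)e^{-\sigma}$, and one run suffices.*

The proof is in Appendix A.3. Case (i) gives a polynomial number of calls when the parameter set is bounded and has fixed dimension, the model is Lipschitz in total variation, and $\Delta$ is at least inverse polynomial.

Case (ii) has no dependence on the dimension beyond that of the pilot. With the Euclidean norm and $z=\sqrt{2\ln(4n/\gamma)}$, it applies as follows.

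| Model | $\sigma$ |
|---|---|
| $\mathcal N(\theta,I)$ | $\Delta z+\Delta^2/2$ |
| Logistic regression with $\mathcal N(0,I)$ features | $\Delta z$ |
| Linear regression with $\mathcal N(0,I)$ features and $\mathcal N(0,1)$ noise | $(\Delta+\Delta^2/2)z^2$ |

For example, consider a Gaussian mean under Huber contamination with small $\epsilon$. Diakonikolas et al. (2023) give a polynomial-time pilot with $\Delta=O(\epsilon)$ from $\tilde O(\dim/\epsilon^2)$ records. We can then take $\alpha=\exp(-O(\epsilon\sqrt{\ln(n/\gamma)}))$. Arbitrary learners satisfying the assumptions attain their clean guarantee at the retained sample size, plus $O(\epsilon)$.

## 5 Price of learner-agnostic prefiltering

### 5.1 The price of individual guarantees

Theorem 4.2 protects the maximum or the average of the learners' risks at no extra cost in data. A user may ask for more: that *its own* failure probability stay near its clean value, even if the adversary targets it. We measure the price of this guarantee by the amount of data needed to provide it. Our benchmark is clean performance, whereas Minchev et al. (2026) compare with the best learner-specific filter.

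Fix $\epsilon\in(0,1)$ and $0<\delta<\delta'<1$. Consider tests $T_1,\dots,T_k$ on $m$ records, each with mean at most $\delta$ under $\mathcal D^m$. A procedure *protects* them if it returns $m$ of its input records and

$$\mathbb E\,T_l(F(X))\le\delta'$$

for every $l$ and every Huber contamination of rate $\epsilon$. Let $n^*(m,k)$ be the least input size at which every such system of tests, on every domain, can be protected. In this definition, the procedure may know $\mathcal D$ and the tests, and may use unlimited computation.

**Theorem 5.1.** *Fix $\xi>0$. For all sufficiently large $m$, we have $(1-\epsilon)n^*(m,1)/m\le1+\xi$. For all sufficiently large $m$ and $k$, with no relation required between them,*

$$(1-\delta'-\xi)\frac{\ln k}{\mathrm{kl}(\delta'\|\delta)}\le\frac{(1-\epsilon)\,n^*(m,k)}m\le(1+\xi)\frac{\ln k}{\mathrm{kl}(\delta'\|\delta)}.$$

*Given a simulator for $\mathcal D$, the upper bounds are attained with $\mathrm{poly}(m,k)$ calls, even under online contamination.*

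*Proof.* **Upper bounds.** Put $\alpha=1-\epsilon$ and choose $\gamma$ with $\delta+3\gamma<\delta'$. If Algorithm 1 retains too few records below, we release any $m$ input records.

For $k=1$, take $n$ minimal with $n_\alpha\ge m$. Use the test that outputs $1$ if $|S|<m$ and otherwise applies $T_1$ to the first $m$ records. Releasing these records gives expected loss at most $\delta+2\gamma$. Also $\alpha n/m\to1$ as $m\to\infty$.

For general $k$, put

$$u=\delta'-3\gamma,\qquad N=\left\lceil\frac{\ln(k/\gamma)}{\mathrm{kl}(u\|\delta)}\right\rceil,$$

and take $n$ minimal with $n_\alpha\ge Nm$. Define a test $T$ that fails if $|S|<Nm$. Otherwise it runs each $T_l$ on the first $N$ consecutive blocks of size $m$, and fails if any of the $k$ averages exceeds $u$. Then

$$\mathbb E\,T(S^*_\alpha)\le\gamma+ke^{-N\mathrm{kl}(u\|\delta)}\le2\gamma.$$

By Theorem 4.2, the output of Algorithm 1 fails $T$ with probability at most $3\gamma$. Release one of its first $N$ blocks uniformly at random. Each $T_l$ has expected value at most $u+3\gamma=\delta'$. Since $\alpha n/m=(1+o(1))N$ as $k\to\infty$, a sufficiently small $\gamma$ gives the stated bound.

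**Lower bound: the instance.** Put $\lambda=-\ln(1-\delta)$, $\lambda'=-\ln(1-\delta')$, and

$$J(y,x)=y\ln(y/x)-y+x.$$

Fix $0<\lambda_0<\lambda$, $\lambda_1>\lambda'$ and $\zeta\in(0,1/2)$. Let $L$ be a large constant, and set

$$L_0=\lceil L-L^{2/3}\rceil,\qquad p=\lambda_0/L,\qquad p'=\lambda_1/L.$$

Under $\mathcal D$, a record is blank with probability $1-L/m$. Otherwise it is *active* and consists of $k$ independent $\mathrm{Ber}(p)$ bits. Test $l$ fails if there are fewer than $L_0$ active records, or if some active record has bit $l$ equal to $1$. By Chebyshev's inequality, its clean failure probability is at most

$$L^{-1/3}+1-(1-\lambda_0/m)^m.$$

This is below $\delta$ for large $L$ and $m$.

Under $Q_l$, a record is active with probability

$$\pi=\frac{\alpha L}m\cdot\frac{1-p}{1-p'}.$$

Its bits are independent, with bit $l$ distributed as $\mathrm{Ber}(p')$ and the others as $\mathrm{Ber}(p)$. We have $Q_l\ge\alpha\mathcal D$. Indeed, equality holds on active records whose bit $l$ is zero. The inequality holds on the other active records because $p'>p$, and on the blank record when $m$ is large. So $Q_l$ is a Huber contamination of $\mathcal D$.

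Let $Q_0$ have the same probability $\pi$ of an active record, with all bits $\mathrm{Ber}(p)$. Write $\Lambda_l=dQ_l^n/dQ_0^n$.

**Lower bound: the target cannot be located.** Suppose that

$$\frac{\alpha n}m\le\frac{(1-2\zeta)\ln k}{J(\lambda_1,\lambda_0)}.\tag{3}$$

Constants below may depend on $L,\lambda_0,\lambda_1,\zeta$, but not on $m$ or $n$. We have $n\pi=O(\ln k)$, and $L\,\mathrm{kl}(p'\|p)\to J(\lambda_1,\lambda_0)$ as $L\to\infty$. For large $L$, the variable $\ln\Lambda_l$ under $Q_l^n$ therefore has mean

$$n\pi\,\mathrm{kl}(p'\|p)\le(1-\tfrac32\zeta)\ln k.$$

Its variance is $O(\ln k)$, since only active records contribute and each contributes a bounded amount. Let $\nu$ be the number of active input records. Chebyshev's and Markov's inequalities give

$$Q_l^n\big[\Lambda_l>k^{1-\zeta}\ \text{ or }\ \nu>\ln^2k\big]=O(1/\ln k).\tag{4}$$

For a set $I$ of $L_0$ active positions, define

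$$W_I=\frac1k\sum_{l=1}^k\Lambda_l\,\mathbf 1\{\Lambda_l\le k^{1-\zeta}\}\,\mathbf 1\{\text{bit }l\text{ is zero throughout }I\}.$$

Condition on the active positions under $Q_0^n$. The $k$ summands are then independent. Each lies in $[0,k^{1-\zeta}]$ and, by change of measure, has mean at most $(1-p')^{L_0}$. Hence $\operatorname{Var}W_I\le k^{-\zeta}$. There are at most $\nu^{L_0}$ sets $I$, so

$$\mathbb E\max_IW_I\le(1-p')^{L_0}+\sqrt{\nu^{L_0}k^{-\zeta}},\tag{5}$$

where an empty maximum is zero.

An output passes test $l$ only if it has $L_0$ active records and bit $l$ is zero on the first $L_0$ of them. Change measure from $Q_l^n$ to $Q_0^n$ and apply (4) and (5). For every procedure,

$$\frac1k\sum_{l=1}^kQ_l^n[\text{the output passes test }l]\le(1-p')^{L_0}+o(1)\qquad(k\to\infty).$$

As $L\to\infty$, the first term tends to $e^{-\lambda_1}<1-\delta'$. Thus, for large $L$ and then large $m$ and $k$, no $n$ satisfying (3) allows protection.

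**Lower bound: the constant.** Take $\lambda_0$ close to $\lambda$, $\lambda_1$ close to $\lambda'$, and $\zeta$ small. It remains to compare $J$ with $\mathrm{kl}$. Substituting $y=1-e^{-x}$ gives

$$
\mathrm{kl}(\delta'\|\delta)=\int_\delta^{\delta'}\frac{\delta'-y}{y(1-y)}\,dy
=\int_\lambda^{\lambda'}\frac{e^{-x}-e^{-\lambda'}}{1-e^{-x}}\,dx
\ge e^{-\lambda'}\int_\lambda^{\lambda'}\frac{\lambda'-x}x\,dx.
$$

The last expression is $(1-\delta')J(\lambda',\lambda)$. ∎

Each test in the lower bound only thresholds two sample means. In expectation, the attack inserts $O(\ln k)$ active records, however large $m$ is. All its other insertions are blanks.

### 5.2 The price of strong contamination

Deletion cannot protect arbitrary learners against strong contamination. For instance, a learner may need to see an atom of mass $\epsilon/2$, and the adversary can usually remove every copy. We therefore allow the provider to replace some records by simulated ones.

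A second difficulty is that corrupted records can now describe the rest of the sample. The following standard entropy argument limits this effect. Entropy and mutual information are measured in bits.

**Lemma 5.2.** *Let $Y_1,\dots,Y_n$ be i.i.d., and let $X_1,\dots,X_n,\Gamma$ be jointly distributed with them. Suppose all variables take finitely many values. Apply an independent uniform permutation to the pairs $(X_i,Y_i)$. After this permutation, for $t\le m<n$,*

$$I(Y_t;X_{<t},\Gamma)\le\frac{H(\Gamma)+mH(X_1\mid Y_1)}{n-m}.$$

*Proof.* Put $\Xi=(X_{<t},\Gamma,Y_{<t})$. By exchangeability, $I(Y_j;\Xi)$ is the same for all $j\ge t$. Since the $Y_j$ are independent,

$$(n-t+1)I(Y_t;\Xi)\le I(Y_{\ge t};\Xi)=I(Y_{\ge t};X_{<t},\Gamma\mid Y_{<t})\le H(\Gamma)+\sum_{i<t}H(X_i\mid Y_i).$$

Finally, $I(Y_t;X_{<t},\Gamma)\le I(Y_t;\Xi)$. ∎

**Theorem 5.3.** *Let $\mathcal X=\{0,1\}^d$, and let $n>m$ records be strongly $\epsilon$-contaminated. Suppose $\hat{\mathcal D}$ is selected, possibly using these records, from a fixed family of $2^b$ simulators, and that $\mathbb E\,\mathrm{TV}(\hat{\mathcal D},\mathcal D)\le\eta$. Let $T$ be a test on $m$ records, which may depend on the selection. Put*

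$$\rho=\epsilon+\eta+\sqrt{\frac{b+m+\epsilon md}{n-m}}.$$

*For any $\beta>0$ and $\gamma\in(0,1)$, a procedure with $\mathrm{poly}(m/\gamma)$ calls subsamples $m$ records and replaces a random number $K$ of them by simulated records. Its output $S$ satisfies*

$$\mathbb E\big[T(S)+\beta K/m\big]\le\mathbb E_{Z\sim\hat{\mathcal D}^m}T(Z)+\beta\rho+\gamma,$$

*where the right side also averages over the selection.*

*Proof.* Permute the input at random. Define $U_t(S)=\mathbb E\,T(S\circ Z)$ with $Z\sim\hat{\mathcal D}^{m-t}$, and put $G=\lceil2m/\gamma\rceil$.

At step $t\le m$, let $u(x)=U_t(S_{t-1}\circ x)$ and draw $G$ simulated candidates. Give $X_t$ the cost $u(X_t)$, and give each candidate $x$ the cost $u(x)+\beta/m$. Estimate each of these costs from $(G+1)^3$ calls, and append the option with the smallest estimate. The expected largest estimation error is at most $1/(2(G+1))$. So the expected excess over the best cost is at most $1/(G+1)$.

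Let $u_*$ be the least value of $u$ among the candidates, and define

$$\psi(x)=\min\{\max\{u(x),u_*\},\,u_*+\beta/m\}.$$

The best cost is at most $\psi(X_t)$. The function $\psi$ takes values in an interval of length $\beta/m$, and $\psi\le u+(u_*-u)_+$. In this proof, let $P_t$ be the law of $X_t$ given $X_{<t}$ and the selected simulator. Then

$$P_t\psi\le\hat{\mathcal D}u+\hat{\mathcal D}(u_*-u)_++\frac\beta m\mathrm{TV}(P_t,\hat{\mathcal D}).$$

The first term equals $U_{t-1}(S_{t-1})$. The second has expectation at most $1/(G+1)$, because this bounds the probability that a fresh draw strictly beats all $G$ candidates. Summing over $t$ gives

$$\mathbb E[T(S)+\beta K/m]\le\mathbb EU_0(\varnothing)+\frac\beta m\sum_{t=1}^m\mathbb E\,\mathrm{TV}(P_t,\hat{\mathcal D})+\gamma.$$

Let $Y_t$ be the clean record from which $X_t$ came. Since $\mathbb P[X_t\ne Y_t]\le\epsilon$, Fano's inequality gives $H(X_t\mid Y_t)\le1+\epsilon d$. Apply Lemma 5.2, with $\Gamma$ the index of the simulator, and then Pinsker's inequality. The conditional law of $Y_t$ given $(X_{<t},\Gamma)$ is at expected distance at most $\sqrt{(b+m+\epsilon md)/(n-m)}$ from $\mathcal D$. It is at expected distance at most $\epsilon$ from $P_t$. Hence $\mathbb E\,\mathrm{TV}(P_t,\hat{\mathcal D})\le\rho$. ∎

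Suppose the test fails with probability at most $\delta$ on simulated data. Taking $\beta=\sqrt\delta$ and $\gamma=\delta$ gives failure probability at most $2\delta+\rho\sqrt\delta$. The expected fraction replaced is at most $\rho+2\sqrt\delta$. Any robust density estimator with a samplable $b$-bit output can supply the simulator, without a holdout set.

With unlimited calls, $n=m$ would suffice for a deterministic binary test, by searching over all changes of at most $\epsilon m$ records. We now show that the larger pool is necessary when calls are limited. An output *keeps* $s$ records if it uses $s$ different input positions. Its other records may be arbitrary.

**Theorem 5.4.** *Let $\mathcal D$ be uniform on $\{0,1\}^d$. Let $s\le m\le n$, let $\epsilon\in(0,1/2]$ with $\epsilon n$ an integer, and let $q\ge1$. Put $w=\lceil\log_2(100qn^2)\rceil$, and suppose*

$$\epsilon s\ge8\ln(100q),\qquad n\le\frac{\epsilon sd}{8w}.$$

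*Consider any procedure that knows $\mathcal D$, makes fewer than $q$ calls to a test on $m$ records, and outputs $m$ records. There are a deterministic binary test with clean failure probability at most $2^{-\epsilon sd/8}$ and a strong $\epsilon$-adversary such that, with probability at least $0.9$, the output fails the test or keeps fewer than $s$ records.*

*Proof.* Put $j=\lceil\epsilon s/2\rceil$. The assumptions imply $nw\le jd/4$ and $d\ge8w$. In particular, $n^2\le2^{d/2}$.

**The test.** Choose a uniformly random tagging function $\tau:\{0,1\}^d\to\{0,1\}^w$. A *key* $A$ is a sequence of $(1-\epsilon)n$ tags. There are at most $2^{nw}\le2^{jd/4}$ keys. For each key, independently choose a list $W_A$ of $\epsilon n$ independent uniform records.

The test fails if, for some key $A$, the dataset contains both

- at least $j$ distinct records from $W_A$, and
- at least $s$ distinct records that lie in $W_A$ or have a tag in $A$.

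For every choice of tags and lists, the clean failure probability is at most

$$2^{jd/4}\binom mj(n2^{-d})^j\le2^{-jd/4}\le2^{-\epsilon sd/8}.$$

**The adversary.** It chooses a uniform set $B$ of $\epsilon n$ positions. Let $A^*$ be the sequence of tags of the clean records outside $B$. The adversary overwrites the positions in $B$ with $W_{A^*}$.

The resulting input $X$ is uniform and independent of $(\tau,B)$. Given $(X,\tau,B)$, the lists $W_A$ with $A\ne A^*$ are still independent and uniform.

**The calls reveal nothing.** Let $T^\circ$ fail exactly when a dataset contains at least $s$ distinct input records. Run the procedure with $T^\circ$, and count its output as a final query. The resulting queries, at most $q$ in number, depend only on $X$ and on the procedure's randomness. Each of the following events has probability at most $0.01$.

1. The input contains a repeated record. The probability is at most $n^22^{-d}$.
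2. A queried record that is not an input record has a tag in $A^*$. The probability is at most $qmn2^{-w}$.
3. A query has $s$ distinct input records but fewer than $j$ distinct records from $W_{A^*}$. Fix positions for $s$ of its input records. The number of these positions in $B$ is hypergeometric with mean $\epsilon s$. So the probability is at most $qe^{-\epsilon s/8}$.
4. A query has $j$ distinct records from some $W_A$ with $A\ne A^*$. The probability is at most $q2^{jd/4}\binom nj(m2^{-d})^j\le q2^{-jd/4}\le q2^{-w}$.

Outside these events, the real test agrees with $T^\circ$ on every query. If $T^\circ$ fails, then $A^*$ witnesses a real failure, because event 3 does not occur. If the real test fails, excluding event 4 forces its witness to be $A^*$. Excluding event 2 then forces the $s$ witnessing records to be input records.

The two executions therefore coincide. Since event 1 does not occur, an output that keeps $s$ records fails. This holds with probability at least $0.96$. By averaging, we may fix $\tau$ and the lists. ∎

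To compare the two theorems, take an exact simulator, $\epsilon\le0.01$ and clean failure probability at most $10^{-4}$. Use $\beta=10^{-2}$ and $\gamma=10^{-4}$ in Theorem 5.3. If $n\ge m+10^4(m+\epsilon md)$, then with probability above $0.9$ the output passes and keeps at least half its records.

Conversely, apply Theorem 5.4 with $s=\lceil m/2\rceil$. Provided that $\epsilon m\ge16\ln(100q)$, it rules out this guarantee for $m\le n\le\epsilon md/(16w)$. For polynomial $q$, the threshold is thus $m+\epsilon md$ up to a logarithmic factor.

The adversary in Theorem 5.4 overwrites random positions. Its power comes entirely from seeing the clean records. Against insertions of this kind, deletion alone still works with a larger pool.

**Proposition 5.5.** *Let records have $d$ bits. Flag each of $n$ positions independently with probability $\epsilon$, and fill the unflagged positions independently from $\mathcal D$. Let an adversary see all of this and fill the flagged positions. Run Algorithm 1 on the first $n_1<n$ records of a random permutation, with $\hat{\mathcal D}=\mathcal D$ and $\alpha=(1-\epsilon)/2$. Then the sum of expected defects in Theorem 4.2 is at most $\epsilon n_1^2d/(n-n_1)$.*

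The proof is in Appendix A.4.

## 6 Conclusion

Given a simulator, deletion is enough to protect arbitrary learners against online contamination, and the oracle's performance is attainable with polynomially many calls. Individual guarantees for $k$ learners have a logarithmic price in data. Under strong contamination, replacement supplies the missing power, at a pool size that we determined up to a logarithmic factor.

The results have limits. The simulator is a substantial assumption, although Proposition 4.1 shows that it cannot simply be dropped. The number of training runs is polynomial but too large for direct use at scale. Two quantitative questions also remain open. One is the factor $1-\delta'$ in Theorem 5.1. The other is the pool size for efficient deletion against fully adaptive insertions, where our upper bound is quadratic in the output size and our lower bound is linear.

## References

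- S. Ben-David, A. Bie, G. Kamath and T. Lechner (2024). Distribution learnability and robustness. arXiv:2406.17814.
- D. Bertsekas, J. Tsitsiklis and C. Wu (1997). Rollout algorithms for combinatorial optimization. *Journal of Heuristics*.
- G. Blanc, J. Lange, A. Malik and L.-Y. Tan (2022). On the power of adaptivity in statistical adversaries. *COLT*.
- G. Blanc and G. Valiant (2024). Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.
- C. Canonne, T. Gouleakis and R. Rubinfeld (2018). Sampling correctors. *SIAM Journal on Computing*.
- I. Diakonikolas and D. Kane (2023). *Algorithmic High-Dimensional Robust Statistics*. Cambridge University Press.
- I. Diakonikolas, D. Kane, A. Pensia and T. Pittas (2023). Near-optimal algorithms for Gaussians with Huber contamination: mean estimation and linear regression. *NeurIPS*.
- P. Erdős and J. Selfridge (1973). On a combinatorial game. *Journal of Combinatorial Theory, Series A*.
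- O. Etesami, S. Mahloujifar and M. Mahmoody (2020). Computational concentration of measure: optimal bounds, reductions, and more. *SODA*.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- M. Hopkins, D. Kane, S. Lovett and G. Mahajan (2022). Realizable learning is all you need. *COLT*.
- P. Huber (1981). *Robust Statistics*. Wiley.
- A. Klivans, K. Stavropoulos, K. Tian and A. Vasilyan (2025). The power of iterative filtering for supervised learning with (heavy) contamination. *NeurIPS*.
- A. Klivans, K. Stavropoulos, S. Tikhonov and A. Vasilyan (2026). Efficient robust learning at the information-theoretic limit. arXiv:2609.17655.
- L. Levin (1973). On the notion of a random sequence. *Soviet Mathematics Doklady*.
- U. Maurer and S. Tessaro (2010). A hardcore lemma for computational indistinguishability. *TCC*.
- K. Minchev, D. I. Dimitrov and N. Konstantinov (2026). LARP: Learner-agnostic robust data prefiltering. *TMLR*. arXiv:2506.20573.
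- S. Vadhan and C. J. Zheng (2013). A uniform min-max theorem with applications in cryptography. *CRYPTO*.
- L. Valiant (1985). Learning disjunctions of conjunctions. *IJCAI*.
- Y. Xu, Z. Chen and J. Huang (2026). Wasserstein filtering: a sample selection method for robust distribution learning. arXiv:2608.13418.

## A Proofs of the remaining results

### A.1 Proof of Proposition 4.1

Let $\mathcal X=\{1,\dots,N\}$ with $N$ large. Choose a uniform subset $C$ of size $\lceil(1-\epsilon)N\rceil$, and let $\mathcal D$ be uniform on $C$. The uniform law on $\mathcal X$ dominates $(1-\epsilon)\mathcal D$. We use it as the contaminated law, so the input is independent of $C$.

A dataset passes if it has at least $m$ distinct records and all its records lie in $C$. For large $N$, clean samples of sizes between $m$ and $n$ pass with probability at least $0.99$.

Run the procedure with every call answered by "fail". Its $q$ queries and its output are then independent of $C$. For large $N$, each passes the real test with probability at most

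$$(1-\epsilon+1/N)^m\le2(1-\epsilon)^m.$$

If none passes, the real execution is the same and its output fails. A union bound and averaging over $C$ finish the proof. ∎

### A.2 Proof of Corollary 4.4

Enumerate the programs as $T_1,T_2,\dots$. Stop each after $(nd)^c$ steps, and interpret any output other than $1$ as $0$. Put $\delta_j=\mathbb P[T_j(S^*_\alpha)=1]$.

Using polynomially many simulations, estimate $\delta_1,\dots,\delta_n$ to within $1/(2n)$, with total failure probability at most $1/n$. Add $3/(2n)$ to each estimate to obtain $\bar\delta_j$. When estimation succeeds, $\delta_j\le\bar\delta_j\le\delta_j+2/n$. In all cases $\bar\delta_j\ge1/n$, so

$$T=\frac1n\sum_{j=1}^n\frac{T_j}{j(j+1)\bar\delta_j}$$

takes values in $[0,1]$.

Run Algorithm 1 on $T$ with $\gamma=1/n$. Conditional on successful estimates, $\mathbb E\,T(S^*_\alpha)\le1/n$, and hence $\mathbb E\,T(F(X))\le2/n$. For $j\le n$, it follows that

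$$\mathbb P[T_j(F(X))=1]\le2j(j+1)(\delta_j+2/n)+1/n\le5j(j+1)(\delta_j+1/n).$$

For $j>n$, the last expression exceeds one. ∎

### A.3 Proof of Corollary 4.5 and the examples

Let $T_{\theta'}$ fail if $|S|<n_\alpha$ or $R_{agn}(S,\theta')>r$. With simulator $\mathcal D_{\theta'}$, it fails on $S^*_\alpha$ with probability at most $\delta+\gamma$. If every defect is at most $\gamma/n$, Theorem 4.2 shows that the filtered data pass with probability at least $1-\delta-3\gamma$.

**Case (i).** Run Algorithm 1 for every $\theta'\in\Theta_0$. Among the passing runs, release the one whose parameter is closest to $\tilde\theta$. If none passes, release the input.

At $\theta_0$, each defect is at most $\mathrm{TV}(\mathcal D_{\theta_0},\mathcal D_\theta)\le\gamma/n$. Suppose this run passes and the pilot is accurate. Then the chosen parameter satisfies

$$\|\theta'-\theta\|\le\|\theta_0-\tilde\theta\|+\|\tilde\theta-\theta\|\le3\Delta.$$

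The Lipschitz assumption gives the risk bound.

**Case (ii).** Condition on the earlier records and on an accurate pilot. Split any set $A$ according to whether the log-likelihood ratio exceeds $\sigma$. This gives

$$\alpha\mathcal D_{\tilde\theta}(A)\le(1-\epsilon)\mathcal D_\theta(A)+\gamma/n\le P_t(A)+\gamma/n.$$

So a single run at $\tilde\theta$ passes with the required probability. A passing output has risk at most $r+\Delta$.

**The examples.** A standard normal variable exceeds $z$ in absolute value with probability at most $\gamma/(2n)$. Put $h=\theta'-\theta$. Under $\mathcal D_{\theta'}$, the log-likelihood ratios are as follows.

- In the mean model, the ratio has law $\mathcal N(\|h\|^2/2,\|h\|^2)$.
- In logistic regression, it is at most $|\langle h,x\rangle|$, because the logarithm of the logistic function is $1$-Lipschitz.
- In linear regression with noise $g$, it equals $g\langle h,x\rangle+\langle h,x\rangle^2/2$.

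Since $\|h\|\le\Delta$, the Gaussian tail bound gives the three stated values of $\sigma$. ∎

### A.4 Proof of Proposition 5.5

Let $Y_i$ be the clean record at an unflagged position and a special symbol at a flagged one. The $Y_i$ are i.i.d., and $H(X_i\mid Y_i)\le\epsilon d$ after permutation.

Let $\kappa_t$ be the relative entropy, in nats, of the conditional law of $Y_t$ given $X_{<t}$ with respect to its marginal law. By Lemma 5.2,

$$\mathbb E\kappa_t\le\frac{\epsilon n_1d}{n-n_1}.$$

Fix $X_{<t}$ and $A\subseteq\mathcal X$. Put $a=(1-\epsilon)\mathcal D(A)$ and $a'=\mathbb P[Y_t\in A\mid X_{<t}]$, so that $a'\le P_t(A)$. The variational inequality for relative entropy, applied to $-\mathbf 1_A$, gives

$$\kappa_t\ge-a'-\ln\big(1-a(1-e^{-1})\big)\ge a/2-a'\ge\alpha\mathcal D(A)-P_t(A).$$

Thus $\operatorname{def}_t\le\kappa_t$. Summing over $t\le n_1$ proves the claim. ∎
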